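# Set intersection problems for manifolds: Halfspaces, hyperplanes and the exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** One can look for a common point of several manifolds by projecting onto each of them and solving a quadratic program over the resulting supporting halfspaces. Pang proposed using hyperplanes instead, in the expectation of faster convergence. We determine what this gains. Let $\beta$ be the constant in the local metric inequality, and suppose the constraints of the last $p$ iterations are kept. With halfspaces, the worst case number of iterations per digit of accuracy has order exactly $\beta^2/p+\beta^{4/3}$, even for $p=\infty$. With hyperplanes the order is the same for every finite $p$, but it improves to $\beta^2/p+\beta$ if the memory is cleared every $p$ iterations. The constants are independent of the dimension and of the number of manifolds. For subspaces, we also find the exact rate of the method without memory.

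**Contents.** 1. Introduction. 2. Preliminaries. 3. Local convergence with memory. 4. Connections with the Newton method and conjugate gradients. 5. Examples with the slowest possible convergence. 6. Conclusion.

## 1. Introduction

Given closed sets $K_1,\dots,K_m\subset\mathbb R^n$ with a common point, the *Set Intersection Problem* is

$$\text{(SIP):}\qquad\text{Find }x\in K:=\bigcap_{l=1}^mK_l .$$

We study the case where the $K_l$ are manifolds, accessed through their projections. Conditioning is measured by a constant $\beta$ such that $d(x,K)\le\beta\max_l d(x,K_l)$ near a solution.

### 1.1. Supporting halfspaces

A projection $y$ of $x$ onto $K_l$ defines a halfspace through $y$ with outer normal $x-y$. The supporting halfspace and quadratic programming (SHQP) strategy stores such halfspaces and projects the current iterate onto their intersection. Pang proved multiple-term superlinear convergence for convex sets [P15b, P14], and arbitrarily fast multiple-term linear convergence for super-regular sets [P15a]. Charisopoulos and Davis [CD22] obtain superlinear convergence from equality constraints. The memory used in these general results grows with the dimension.

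For a given memory and arbitrary dimension, the known estimate is $O(\beta^2)$ iterations per digit; see [P15a, Lemma 5.2] and [DB23, Section 2.3]. This estimate does not improve with the memory.

### 1.2. Supporting hyperplanes

For manifolds, [P15a, Remark 3.4] recommends replacing each halfspace by its bounding hyperplane. The theorems there give the same rates for both choices. We therefore ask:

*Do hyperplanes make SHQP converge faster on manifolds, and by how much?*

Several neighboring results are known. Alternating projections converge linearly on transversal manifolds [LM08]. Hyperplanes are used for affine subspaces in [P15c], and the sharp rate of the circumcentered-reflection method on two subspaces is studied in [BC26]. Rates of order $\beta$ are familiar for other methods, such as Chebyshev acceleration of alternating projections on two smooth manifolds [ZC26]. Lower bounds for subspace minimization methods that forget old gradients appear in [KDG26]. We know of no earlier dimension-free bound better than $\beta^2$ for SHQP with halfspaces, nor of a comparison of the two choices.

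### 1.3. Contributions of this paper

We consider two ways of keeping the constraints from at most $p$ iterations. A *sliding window* discards the oldest constraints, as in [P15a, P15b]. A *restart* discards all of them every $p$ iterations. Theorems 3.5 and 5.6 show that the worst case number of iterations per digit has the following order.

| | sliding window, $p<\infty$ | restarts, $p<\infty$ | $p=\infty$ |
|---|---|---|---|
| halfspaces | $\beta^2/p+\beta^{4/3}$ | $\beta^2/p+\beta^{4/3}$ | $\beta^{4/3}$ |
| hyperplanes | $\beta^2/p+\beta^{4/3}$ | $\beta^2/p+\beta$ | $\beta$ |

The upper bounds are proved in Section 3 for any number of $C^1$ manifolds, without transversality. They rest on a symmetry: to first order, if $x'$ satisfies the constraints generated at $x$, then $x$ satisfies those generated at $x'$. We also show that halfspaces attain the order $\beta$ after a change in the point being projected.

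Section 4 gives exact constants for subspaces. Section 5 proves the matching lower bounds, using at most 18 subspaces.

### 1.4. Notation

We write $\mathbb B(x,r)$ for a closed ball, $d(x,C)$ for the distance to $C$, and $P_C(x)$ for the set of nearest points of $C$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2. Preliminaries

Throughout, $x^*\in K$, and each $K_l$ is a closed set that is a $C^1$ submanifold near $x^*$. Let $\Pi_l$ be the orthogonal projector onto the normal space of $K_l$ at $x^*$.

**Definition 2.1.** (Regularity of the intersection) The *local metric inequality* holds with constant $\beta\ge1$ if

$$d(x,K)\le\beta\max_l d(x,K_l)\quad\text{for all }x\text{ near }x^*.\tag{2.1}$$

The manifolds have *linearly regular intersection* at $x^*$ if their normal spaces there are linearly independent.

We always assume (2.1). Linearly regular intersection is stronger, and is assumed only where stated.

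We use two standard facts about projections. If $F$ is closed and convex, $x^+=P_F(x)$ and $z\in F$, then

$$\langle x-x^+,z-x^+\rangle\le0\quad\text{and}\quad\|x^+-z\|^2+\|x-x^+\|^2\le\|x-z\|^2.\tag{2.2}$$

If $F$ is a polyhedron, then $x^+\in F$ equals $P_F(x)$ exactly when $x-x^+$ is a combination of the normals active at $x^+$, with nonnegative coefficients on the inequalities.

**Lemma 2.2.** (Linearizing a projection) For every $\delta>0$ there is a ball $V$ centered at $x^*$ such that, for all $l$, $x\in V$, $z\in K\cap V$ and $y\in P_{K_l}(x)$, the residual $r=x-y$ satisfies

(a) $\|r-\Pi_l(x-z)\|\le\delta\|x-z\|$,

(b) $|\langle r,z-y\rangle|\le\delta\|r\|\,\|x-z\|$.

*Proof.* We have $\|r\|\le\|x-z\|$ and $\|y-z\|\le2\|x-z\|$. The vector $r$ is normal to $K_l$ at $y$. Since $K_l$ is $C^1$, as $x,z\to x^*$ we have

$$\|(I-\Pi_l)r\|=o(\|r\|)\quad\text{and}\quad\|\Pi_l(y-z)\|=o(\|y-z\|).$$

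This gives (b). It also gives (a), because $r-\Pi_l(x-z)=(I-\Pi_l)r-\Pi_l(y-z)$. ∎

## 3. Local convergence with memory

The following algorithm combines the mass projection of [P15a, Remark 3.2] with the memory and relaxation of [P15a, Algorithm 5.1].

**Algorithm 3.1.** (Mass projection with memory) Choose $x_0$, a relaxation $\tau\ge0$, and a memory $p\in\{1,2,\dots,\infty\}$.

01 For $k=0,1,\dots$

02 $\quad$ For each $l$, find $y_{k,l}\in P_{K_l}(x_k)$ and set $r_{k,l}=x_k-y_{k,l}$. Set $d_k=\max_l\|r_{k,l}\|$.

03 $\quad$ Define
$$H_{k,l}=\begin{cases}\{x:\langle r_{k,l},x-y_{k,l}\rangle\le\tau d_k\|r_{k,l}\|\}&\text{(halfspaces)},\\ \{x:|\langle r_{k,l},x-y_{k,l}\rangle|\le\tau d_k\|r_{k,l}\|\}&\text{(hyperplanes)}.\end{cases}$$

04 $\quad$ Define
$$I_k=\begin{cases}\{j\ge0:k-p<j\le k\}&\text{(sliding window)},\\ \{j:p\lfloor k/p\rfloor\le j\le k\}&\text{(restarts)}.\end{cases}$$

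05 $\quad$ Set $F_k=\bigcap_{j\in I_k}\bigcap_lH_{j,l}$ and $x_{k+1}=P_{F_k}(x_k)$.

06 end for

For $p=\infty$, both rules mean $I_k=\{0,\dots,k\}$. We write $D_k=d(x_k,K)$ and $w_k=x_k-x_{k+1}$. The iterations between two restarts form a *cycle*.

In this section we fix

$$0<\tau\le\frac1{16\beta^2},\qquad\delta=\frac{\tau}{96\beta^3},\tag{3.1}$$

and a ball $V$ on which (2.1) and Lemma 2.2 hold.

**Remark 3.2.** (On the relaxation) Tangent hyperplanes of a curved manifold need not have a common point, so we thicken them slightly. If the $K_l$ are subspaces, Lemma 2.2 holds with $\delta=0$ and $V=\mathbb R^n$. All results of this section then hold for $\tau=0$ too, and for every $x_0$.

We first check that the algorithm is well defined, following [P15a, Lemma 5.2].

**Lemma 3.3.** (Basic convergence) Let $x_0$ be close enough to $x^*$, and let $z_k\in P_K(x_k)$. Then every $F_k$ is nonempty, all $x_k$ and $z_k$ lie in $V$, and

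(a) $\|w_k\|\le D_k$ and $D_{k+1}\le\big(1-\frac1{8\beta^2}\big)D_k$,

(b) $|\langle r_{j,l},z_i-y_{j,l}\rangle|\le\frac\tau3d_j\|r_{j,l}\|$ for all $l$, whenever $D_j\ge D_i/2$.

*Proof.* Suppose (a) holds for all steps before $k$. Then $\sum_{h=j}^kD_h\le8\beta^2D_j$ for $j\le k$. Hence $x_j$ and $z_j$ lie in $\mathbb B(x_0,8\beta^2D_0)$, which we may assume is inside $V$.

Let $i,j\le k$ with $D_j\ge D_i/2$. If $j\le i$, then $\|x_j-z_i\|\le8\beta^2D_j$. If $j>i$, then $\|x_j-z_i\|\le(1+8\beta^2)D_i\le32\beta^2D_j$. As $D_j\le\beta d_j$, Lemma 2.2(b) gives (b) for these indices.

In particular $z_k\in F_k$, so (2.2) gives $D_{k+1}^2\le D_k^2-\|w_k\|^2$. The constraint from the farthest manifold gives $\|w_k\|\ge(1-\tau)d_k\ge D_k/(2\beta)$. This proves (a) for step $k$. ∎

The next lemma says that an average of successive iterates is much closer to $K$ than the step lengths suggest. Deriving acceleration from orthogonality relations is an idea of Nemirovsky and Yudin [NY83]; see also [DT20]. Here one-sided relations suffice.

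**Lemma 3.4.** (Averaging) Let $J$ be even, $z\in K\cap V$, and $x_1,\dots,x_J\in V\cap\mathbb B(z,D)$. With the notation of line 02, suppose that

$$\langle r_{j,l},x_k-y_{j,l}\rangle\le\tau D^2\quad\text{for all }l\text{ and all }j<k.$$

Then the average $\hat x$ of the $x_j$ satisfies

$$d(\hat x,K)\le\frac\beta J\Big(\sum_{k=1}^{J-1}\|x_k-x_{k+1}\|^2\Big)^{1/2}+\frac D2.$$

*Proof.* Put $e_j=x_j-z$. For $j<k$, both parts of Lemma 2.2 give

$$\langle\Pi_le_j,\Pi_le_k\rangle\le\langle r_{j,l},e_k\rangle+\delta D^2\le(\tau+2\delta)D^2\le2\tau D^2.$$

The left side is symmetric in $j$ and $k$, so the bound holds for all $j\ne k$.

Let $S=\sum_k\|x_k-x_{k+1}\|^2$. Add the vectors $\pm(e_1-e_2),\pm(e_3-e_4),\dots$ one at a time, choosing each sign so that the new term has nonpositive inner product with the sum so far. The result is a vector $b=\sum_js_je_j$ with $\|b\|^2\le S$. Half of the signs $s_j$ are $1$ and half are $-1$. Therefore

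$$\Big\|\Pi_l\sum_je_j\Big\|^2=\|\Pi_lb\|^2+4\sum_{s_j=1,\ s_k=-1}\langle\Pi_le_j,\Pi_le_k\rangle\le S+2\tau J^2D^2.$$

Applying Lemma 2.2(a) at $\hat x$, we get

$$d(\hat x,K_l)\le\sqrt S/J+(\sqrt{2\tau}+\delta)D\le\sqrt S/J+2\sqrt\tau D.$$

The conclusion follows from (2.1) and (3.1). ∎

Define

$$T=\begin{cases}\beta^2/p+\beta&\text{for hyperplanes with restarts or with }p=\infty,\\ \beta^2/p+\beta^{4/3}&\text{in all other cases.}\end{cases}\tag{3.2}$$

**Theorem 3.5.** (Rates with memory) Assume (2.1) and (3.1). There is a neighborhood of $x^*$, independent of $p$, from which Algorithm 3.1 converges to a point $\bar x\in K$, with

$$D_k\le2e^{-k/(256T)}D_0\quad\text{and}\quad\|x_k-\bar x\|\le8\beta^2D_k.$$

*Proof.* Convergence and the second inequality follow from Lemma 3.3(a).

Let $J$ be even, with $2\le J\le p+1$. Call the steps $i,\dots,i+J-2$ a *block* if $i\in I_{i+J-2}$. Fix a block, and put $D=D_i$, $z=z_i$ and $e_j=x_j-z$. Suppose for now that $D_{i+J-1}\ge D/2$.

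By Lemma 3.3(b), $z\in F_k$ for every step $k$ of the block. By (2.2), the norms $\|e_j\|$ do not increase along the block, and

$$\sum_{k=i}^{i+J-2}\|w_k\|^2\le\Delta:=D^2-\|e_{i+J-1}\|^2\le D^2-D_{i+J-1}^2.$$

Lemma 3.4 applies to $x_i,\dots,x_{i+J-1}$. With $R=\max_j\|x_j-x_i\|$ taken over these points, it gives

$$\frac D2\le\frac\beta J\sqrt\Delta+R.\tag{3.3}$$

**Claim.** We always have $R^2\le J\Delta$. For hyperplanes with restarts or with $p=\infty$, we have $R^2\le3\Delta$.

The first bound is the Cauchy–Schwarz inequality, as in [ZS25, Lemma 2.1]. For the second, we adapt Bruck's argument for even convex functions [Br75]. By Lemma 3.3(b) and the two-sided form of the constraints, $x\in F_k$ implies $z-\frac12(x-z)\in F_k$. The polyhedra of the block are nested, so $x_j\in F_k$ for $i\le k<j\le i+J-1$. Applying (2.2) to $z-\frac12e_j$, we get

$$-2\langle w_k,e_j\rangle\le4\langle w_k,e_{k+1}\rangle\le2\big(\|e_k\|^2-\|e_{k+1}\|^2\big).$$

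Hence

$$\|x_i-x_j\|^2=\|e_i\|^2-\|e_j\|^2-2\sum_{k=i}^{j-1}\langle w_k,e_j\rangle\le3\Delta,$$

which proves the claim.

Write the applicable bound as $R^2\le a\Delta$, with $a=J$ or $a=3$. Then (3.3) gives $D^2\le8(\beta^2/J^2+a)\Delta$, so

$$D_{i+J-1}\le e^{-J/T'}D_i,\qquad T':=16(\beta^2/J+aJ).\tag{3.4}$$

Since $J/T'\le1/32$, (3.4) also holds when $D_{i+J-1}<D/2$.

The first $k$ steps contain at least $k/(2J)-1$ disjoint blocks, so $D_k\le2e^{-k/(2T')}D_0$. Let $q=\min(p,\beta)$ in the first case of (3.2), and $q=\min(p,\beta^{2/3})$ in the second. Take $J$ to be the largest even integer not exceeding $q+1$. Then $q/2\le J\le2q$, and $T'\le128T$. ∎

Hyperplanes entered the proof only through the bound on $R$. Such a bound also holds if one projects the first point of the cycle, as in the best approximation algorithm [P15b, Algorithm 3.1].

**Proposition 3.6.** (Anchored halfspaces) Use halfspaces and restarts with $p<\infty$. In the cycle starting at $x_i$, replace $d_k$ by $d_i$ in line 03, and set $x_{k+1}=P_{F_k}(x_i)$ in line 05. If $x_0$ is close enough to $x^*$, then every cycle satisfies

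$$D_{i+p}^2\le\Big(1-\frac1{4(1+\beta/p)^2}\Big)D_i^2.$$

In particular, $p=\lceil\beta\rceil$ gives $O(\beta)$ iterations per digit.

*Proof.* Let $D=D_i$ and $z\in P_K(x_i)$, and suppose $\mathbb B(z,D)\subset V$. If $x_i,\dots,x_k$ lie in this ball, then $z\in F_k$ by Lemma 2.2(b), since $\delta D\le\tau d_i$. By induction and (2.2),

$$\|x_{k+1}-z\|^2+\|x_{k+1}-x_i\|^2\le D^2$$

throughout the cycle. The polyhedra are nested, so (2.2) also gives $\|x_{k+1}-x_i\|^2\ge\|x_k-x_i\|^2+\|w_k\|^2$.

Put $R=\|x_{i+p}-x_i\|$. All points of the cycle are within $R$ of $x_i$, and $\sum_k\|w_k\|^2\le R^2$. Lemma 3.4, with the even $J\in\{p,p+1\}$, gives $D/2\le(1+\beta/p)R$. Since $D_{i+p}^2\le D^2-R^2$, the estimate follows. A cycle moves the iterate by at most $D_i$, so all the balls stay in $V$ when $x_0$ is close to $x^*$. ∎

## 4. Connections with the Newton method and conjugate gradients

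From now on the $K_l$ are subspaces and $\tau=0$. The algorithm changes only the component of $x_k$ in $K^\perp$, so we may assume $K=\{0\}$. The constraints generated at $x$ are $\langle\Pi_lx,\cdot\rangle\le0$ or $\langle\Pi_lx,\cdot\rangle=0$. Define

$$U_==\max\{\|a\|:\ \|b\|=1,\ \|\Pi_la\|=\|\Pi_lb\|\text{ for all }l\},$$

and define $U_\le$ in the same way with $\|\Pi_la\|\le\|\Pi_lb\|$. By (2.1), $1\le U_=\le U_\le\le\beta$.

**Theorem 4.1.** (Exact rate without memory) Let $p=1$. Put $U=U_=$ for hyperplanes and $U=U_\le$ for halfspaces. The largest possible value of $D_1/D_0$ is

$$\rho=\frac{U^2-1}{U^2+1},$$

and some $x_0\neq0$ gives $D_k=\rho^kD_0$ for all $k\geq1$. Under linearly regular intersection, $U_==U_\le$.

*Proof.* Let $F(x)$ be the cone defined by the constraints generated at $x\ne0$. Then

$$\frac{\|P_{F(x)}(x)\|}{\|x\|}=\max_{y\in F(x)}\frac{2\langle x,y\rangle}{\|x\|^2+\|y\|^2}.$$

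Set $a=x+y$ and $b=x-y$. Then $4\langle\Pi_lx,y\rangle=\|\Pi_la\|^2-\|\Pi_lb\|^2$, and the quotient equals $(\|a\|^2-\|b\|^2)/(\|a\|^2+\|b\|^2)$. Maximizing over $x$ gives $\rho$.

The relation $y\in F(x)$ is symmetric, so $x_k\in F(x_{k+1})$. Hence

$$\|x_{k+2}\|\,\|x_k\|\ge\langle x_{k+1},x_k\rangle=\|x_{k+1}\|^2.$$

Thus the ratios $D_{k+1}/D_k$ never decrease, as for the optimum gradient method [Fo68]. A sequence starting with ratio $\rho$ keeps that ratio.

Under linearly regular intersection, $a\mapsto(\Pi_la)_l$ is an isomorphism onto the product of the normal spaces. For fixed $b$, the feasible $a$ in the definition of $U_\le$ correspond to a product of balls. The convex function $\|a\|$ attains its maximum at an extreme point, where all the inequalities are tight. ∎

**Remark 4.2.** (The Newton method) So without memory, hyperplanes do not improve the worst case rate of any linearly regular family of subspaces. For sets of codimension one, the worst case occurs when an iterate lies on some $K_l$, which then generates no constraint.

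In higher codimension, slow convergence occurs without this degeneracy. Example 5.3 with $p=1$ gives two transversal planes in $\mathbb R^4$ and iterates, on neither plane, that converge only linearly. The superlinear convergence stated in [P15a, Theorem 4.5] therefore does not extend in general beyond the codimension one setting that motivates it.

With $p=\infty$, the hyperplane method has the form of the multipreconditioned conjugate gradient method [BG06]. It achieves the full Chebyshev acceleration of the rate $\rho$. Our proof uses the argument of [DMS84] for inverses of band matrices.

**Proposition 4.3.** (Chebyshev rate) Use hyperplanes with $p=\infty$, and let $\rho>0$ correspond to $U=U_=$. Then $D_k\le D_0/C_k(1/\rho)$, where $C_k$ is the Chebyshev polynomial of degree $k$.

*Proof.* Assume $x_k\ne0$. The $F_j$ are nested subspaces, so $w_0,\dots,w_{k-1},x_k$ are nonzero and mutually orthogonal. Hence the Gram matrix $G$ of $x_0,\dots,x_k$ has a tridiagonal inverse, and $G_{0k}/\sqrt{G_{00}G_{kk}}=D_k/D_0$. Rescale the $x_j$ so that $G^{-1}=I-B$, where $B$ has zero diagonal.

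For each $l$, the vectors $\Pi_lx_j$ are mutually orthogonal. So changing signs in a combination of the $x_j$ preserves its distance to every $K_l$. With $S=\operatorname{diag}((-1)^j)$, this gives $G\preceq U^2SGS$. As $SBS=-B$, inversion yields $I+B\preceq U^2(I-B)$, and so $\|B\|\le\rho$.

Write $q(t)=C_k(t/\rho)/C_k(1/\rho)=1-(1-t)s(t)$, where $s$ has degree $k-1$. Then $Gq(B)=G-s(B)$ and $s(B)_{0k}=0$. Therefore

$$G_{0k}=\big(G^{1/2}q(B)G^{1/2}\big)_{0k}\le\sqrt{G_{00}G_{kk}}\,/\,C_k(1/\rho).\qquad∎$$

## 5. Examples with the slowest possible convergence

We first prescribe the directions of the iterates, and then build subspaces that produce them. The first lemma uses the standard model of a pair of subspaces [Ha69].

**Lemma 5.1.** (From operators to subspaces) Let $A_1,\dots,A_r$ be symmetric operators on a Euclidean space $E$. Suppose $0\preceq A_s\preceq\frac12I$ and $\sum_sA_s\succeq\mu I$, where $0<\mu\le\frac12$. Then there are $2r$ subspaces of a larger space such that:

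1. Their intersection is $\{0\}$, and (2.1) holds with $\beta^2=r/\mu$.
2. Algorithm 3.1, started in $E$, stays in $E$ and acts there as if the normals generated at $x$ were $A_1x,\dots,A_rx$.
3. If the ranges of the $A_s$ are independent, the intersection is linearly regular.

*Proof.* Let $E_s$ be the range of $A_s$. On $E\times E_1\times\dots\times E_r$, define

$$W_s^\pm(x,t)=A_s^{1/2}x\pm(I-A_s)^{1/2}t_s\in E_s,\qquad K_s^\pm=\ker W_s^\pm.$$

Each of these maps satisfies $WW^*=I$, so $W^*W$ is the normal projector of its kernel. The squared distances to the $2r$ subspaces add up to

$$2\sum_s\big(\langle x,A_sx\rangle+\langle t_s,(I-A_s)t_s\rangle\big)\ge2\mu\|(x,t)\|^2,$$

which proves (1).

The reflection $t\mapsto-t$ exchanges $K_s^+$ and $K_s^-$. By induction it preserves $F_k$ and fixes $x_{k+1}$. Together with $\langle W_s^\pm(x,0),W_s^\pm(x',0)\rangle=\langle A_sx,x'\rangle$, this proves (2).

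Finally, $\sum_s\big((W_s^+)^*a_s+(W_s^-)^*b_s\big)=0$ forces $a_s=b_s$ and $\sum_sA_s^{1/2}a_s=0$. This proves (3). ∎

Let $u_0,\dots,u_M$ be a basis of $E$ consisting of unit vectors, with Gram matrix $(c_{ij})$. Let $\lambda$ be the least eigenvalue of this matrix and $\kappa$ its condition number. Let $\xi_0,\dots,\xi_M$ be the dual basis, so that $w=\sum_i\langle w,u_i\rangle\xi_i$ for every $w\in E$. A *matching* is a set of ordered pairs of indices in which no index occurs twice.

**Lemma 5.2.** (Prescribing the normals) Let $\mathcal P$ be a union of $r-1$ matchings, and let $\varepsilon>0$. There are $2r$ subspaces as in Lemma 5.1, with $\beta^2=2r\kappa$, whose nonzero normals at a positive multiple of $u_j$ are, up to positive factors,

$$\xi_j,\qquad\varepsilon\xi_j-\xi_i\ \text{ for }(j,i)\in\mathcal P,\qquad\xi_j-\varepsilon\xi_i\ \text{ for }(i,j)\in\mathcal P.\tag{5.1}$$

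*Proof.* Take $A_1=\frac\lambda2\sum_j\xi_j\xi_j^T$, whose spectrum lies in $[\frac1{2\kappa},\frac12]$. For each matching, take a small positive multiple of $\sum(\varepsilon\xi_j-\xi_i)(\varepsilon\xi_j-\xi_i)^T$, summed over its pairs $(j,i)$. Apply Lemma 5.1. ∎

Each normal in (5.1) has nonpositive inner product with every $u_h$, $h\ne j$.

**Example 5.3.** (The terms $\beta^2/p$ and $\beta$) Let $\beta\ge6$, $s=\max(\beta^2/(8p),\beta/3)$ and $\sigma=1-1/s$. Let $M=p$ if $p$ is finite, and let $M$ be arbitrary otherwise. Take $c_{ij}=\sigma^{|i-j|}$ and $\mathcal P=\emptyset$.

This Toeplitz matrix has symbol $(1-\sigma^2)/|1-\sigma e^{\mathrm i\omega}|^2$ and trace $M+1$. So its eigenvalues lie in $[1/(2s),2\min(p,s)]$, and $2\kappa\le\beta^2$.

The step from $u_j$ to $c_{jh}u_h$ is

$$u_j-c_{jh}u_h=\sum_i(c_{ji}-c_{jh}c_{hi})\xi_i.$$

Its coefficients are nonnegative, and the $i$th vanishes when $h$ lies between $j$ and $i$, endpoints included. Starting from $x_0=u_0$, the optimality conditions show that the iterates visit the directions in the following order, for both halfspaces and hyperplanes:

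- With $p=\infty$: $u_0,u_1,\dots,u_M$.
- With restarts: $u_0,u_1,\dots,u_p,u_{p-1},\dots,u_0,u_1,\dots$
- With a sliding window: $u_0,u_1,\dots,u_p,u_0,u_1,\dots$ Here a full window stores every $\xi_i$ except that of the next direction.

In all cases $D_k\ge\sigma^{2k}D_0$, with $k\le M$ if $p=\infty$.

For the exponent $4/3$, we need iterates for which the bound $R^2\le J\Delta$ is sharp. Their directions will follow a smooth curve, with a small independent perturbation at each point. Let

$$\phi(t)=\begin{cases}1-6t^2+6|t|^3,&|t|\le\frac12,\\2(1-|t|)^3,&\frac12\le|t|\le1,\\0,&|t|\ge1.\end{cases}$$

This cubic B-spline is a multiple of the fourfold convolution of the indicator function of $[-\frac14,\frac14]$. It is therefore positive definite and log-concave.

For an integer $J\ge5$, put $\sigma=1-J^{-2}$. Define $\gamma(0)=1$, and $\gamma(t)=\sigma\phi(t/J)$ for integers $t\ne0$. The Toeplitz matrices $(\gamma(i-j))$ have eigenvalues in $[J^{-2},2J]$. Moreover,

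$$\gamma(1)\ge1-7J^{-2}\quad\text{and}\quad\gamma(t+1)\le\gamma(1)\gamma(t)\ \text{ for }t\ge0.\tag{5.2}$$

By log-concavity, it suffices to check the second inequality at $t=1$. There it follows from

$$\phi(2/J)=1-24J^{-2}+48J^{-3}\le1-13J^{-2}\le\sigma\phi(1/J)^2.$$

**Example 5.4.** (Halfspaces) Let $p\ge8J$, and fix a number $N$ of iterations. Put $M=p$ for restarts with finite $p$, and $M=N+3J$ otherwise. Let $u_J,\dots,u_{M-J}$ have Gram matrix $(\gamma(i-j))$. Using new orthonormal vectors $f_j$ orthogonal to these, put

$$u_j=\sigma u_{j+1}+\sqrt{1-\sigma^2}f_j\quad(j<J),\qquad u_j=\sigma u_{j-1}+\sqrt{1-\sigma^2}f_j\quad(j>M-J).$$

If $\bar\jmath$ denotes the point of $[J,M-J]$ nearest to $j$, then

$$c_{ij}=\gamma(\bar\imath-\bar\jmath)\,\sigma^{|i-j|-|\bar\imath-\bar\jmath|}.$$

These entries lie in $[0,1]$ and vanish for $|i-j|\ge3J$, so the largest eigenvalue is at most $6J$. Replacing each outer $u_j$ by $\sqrt{1-\sigma^2}f_j$ is a change of basis whose matrix has norm at most 2. The new Gram matrix has least eigenvalue at least $J^{-2}$. Hence $\lambda\ge J^{-2}/4$ and $\kappa\le24J^3$.

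Let $\mathcal P$ consist of the pairs $(j,i)$ with $i-j\in\{\pm J,\pm2J\}$. The pairs with a given difference form disjoint paths, and so split into two matchings. Lemma 5.2 gives 18 subspaces with $\beta^2\le432J^3$.

We show that, for small $\varepsilon$, the algorithm started at $u_0$ moves from the direction $u_k$ to $u_{k+1}$ with ratio $c_{k,k+1}$. Write

$$u_k-c_{k,k+1}u_{k+1}=\sum_ig_i\xi_i,\qquad g_i=c_{k,i}-c_{k,k+1}c_{k+1,i}.$$

The formula for $c_{ij}$ and (5.2) give:

(a) For $i\le k$, we have $g_i\ge(1-c_{k,k+1})c_{k,i}\ge0$. This is positive if $i>k-J$, while $g_i=0$ if $i\le k-3J$.

(b) For $i>k$, we have $g_i\le0$. Moreover $g_i=0$ unless $k\ge J$ and $k+2\le i\le k+2J$.

For each $i$ with $g_i<0$, choose $j(i)\in\{i-J,i-2J\}$ with $k-J<j(i)\le k$. Then

$$\sum_ig_i\xi_i=\sum_{g_i<0}|g_i|\,(\varepsilon\xi_{j(i)}-\xi_i)+\sum_{j\le k}\Big(g_j-\varepsilon\sum_{i:\,j(i)=j}|g_i|\Big)\xi_j.$$

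By (a), all coefficients on the right are nonnegative, for every $k$, once $\varepsilon$ is small. The normals that occur were generated in the last $3J$ iterations, are stored, and are orthogonal to $u_{k+1}$. Also, $u_{k+1}$ satisfies all stored inequalities. This verifies the optimality conditions.

The construction is symmetric under $j\mapsto M-j$, so with restarts each cycle retraces the previous one. In all cases,

$$D_k\ge(1-7J^{-2})^kD_0\quad\text{for }k\le N.$$

**Example 5.5.** (Hyperplanes with a sliding window) Let $8J\le p<\infty$ and $M=N+2p$. Let $u_p,\dots,u_M$ have Gram matrix $(\gamma(i-j))$, and put $x_j=\gamma(1)^{j-p}u_j$ for $j\ge p$.

We add $p$ initial points, whose purpose is to fill the window. Let $a\in\operatorname{span}(x_p,\dots,x_M)$ have inner product 1 with $x_p$ and 0 with the others. Take new orthonormal vectors $f_0,\dots,f_{p-1}$ orthogonal to this span, and a large $\Lambda$. Put

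$$x_j=a+\sum_{h=j}^{p-1}\Lambda^{p-h}f_h\qquad(1\le j<p).$$

Let $b\in\operatorname{span}(x_1,\dots,x_M)$ have inner product 1 with $x_{p+1}$ and 0 with the others. Put $x_0=x_1+b+\Lambda^pf_0$, and $u_j=x_j/\|x_j\|$ for $j<p$.

We have $\|a\|\le J$. So as $\Lambda\to\infty$, $u_j\to f_j$ for $1\le j<p$, uniformly in $N$. It follows that $b$ stays bounded and $u_0\to f_0$, again uniformly in $N$. Hence $\kappa\le24J^3$ for some $\Lambda$ depending only on $p$ and $J$.

The inner products $G_{ij}=\langle x_i,x_j\rangle$ satisfy:

(i) $G_{ij}=G_{jj}$ if $i\le j\le p$, or if $j=i+1$.

(ii) $G_{ij}=0$ if $j\ge i+p$, except that $G_{0,p}=G_{0,p+1}=1$.

Let $\mathcal P$ consist of the pairs $(j,j+p+1)$. Lemma 5.2 gives six subspaces with $\beta^2\le144J^3$. By (5.1), the normals stored at step $k$ span the same space as the vectors $\xi_i$ with $i\in\{j,j\pm(p+1)\}$ and $j\in I_k$. The indices $i$ not of this form are

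$$i=k+1,\qquad k<i\le p,\qquad i\ge k+p+2,\qquad i=k-p,\qquad i<k-2p.$$

Since $k+1$ is among them, $x_{k+1}\in F_k$. For each of them, $G_{k,i}=G_{k+1,i}$: use (i) in the first two cases and (ii) in the others. So $x_k-x_{k+1}$ lies in the span of the stored normals, and $x_{k+1}=P_{F_k}(x_k)$. Therefore

$$D_k\ge c\,(1-7J^{-2})^kD_0\quad\text{for }k\le N,$$

where $c>0$ depends only on $p$ and $J$.

**Theorem 5.6.** (The rates are sharp) There is an absolute constant $C$ with the following property. Take any $\beta\ge6$, any $p$ and $N$, and any variant of Algorithm 3.1 with $\tau=0$. Then there are at most 18 subspaces satisfying (2.1), and a starting point outside $K$, such that

$$D_k\ge c\,e^{-Ck/T}D_0\quad\text{for all }k\le N,$$

with $T$ as in (3.2). Here $c=1$, except for hyperplanes with a finite sliding window, where $c>0$ depends only on $\beta$ and $p$.

*Proof.* Example 5.3 gives the bound with $\beta^2/p+\beta$ in place of $T$. This is comparable to $T$ in the first case of (3.2), and also whenever $p<\beta^{2/3}$ or $\beta^{2/3}<40$.

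Otherwise put $J=\lfloor\beta^{2/3}/8\rfloor$. Then $J\ge5$, $p\ge8J$, $432J^3\le\beta^2$, and $T\le2\beta^{4/3}=O(J^2)$. Apply Example 5.4 or Example 5.5. ∎

The factor $c$ cannot be removed, because the first $p$ steps of a sliding window agree with those for $p=\infty$.

The gap between $\beta$ and $\beta^{4/3}$ persists under the stronger hypothesis of [P15a, Theorem 3.8].

**Proposition 5.7.** (A linearly regular example) For halfspaces with $p=\infty$, Theorem 5.6 holds with at most four subspaces having linearly regular intersection.

*Proof.* Example 5.3 is already of this kind, so it remains to modify Example 5.4. Keep its vectors $u_j$, with $M=N+3J$. For steps $k<N$, we have $g_i=0$ when $i>k+J$.

Put $\zeta_i=\xi_i-\varepsilon\xi_{i-J}$ for $i\ge J$, and $\zeta_i=\xi_i$ for $i<J$. For $s=1,2$, let $A_s=\frac\lambda4\sum\zeta_i\zeta_i^T$, summed over the $i$ with $\lfloor i/J\rfloor\equiv s\pmod 2$. These operators have independent ranges. For small $\varepsilon$, Lemma 5.1 applies with $\mu=1/(8\kappa)$, so $\beta^2\le384J^3$.

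The normals generated at $u_j$ are $\zeta_j$ and $-\zeta_{j+J}$, and $u_{k+1}$ satisfies these inequalities for all $j\le k$. The step is

$$\sum_ig_i\xi_i=\sum_ih_i\zeta_i,\qquad h_i=g_i+\varepsilon g_{i+J}+\varepsilon^2g_{i+2J}+\cdots.$$

We check the sign of each $h_i$.

- If $i>k$, then $h_i=g_i\le0$. When it is nonzero, $-\zeta_i$ is stored and active.
- If $J\le i\le k$, then both $\zeta_i$ and $-\zeta_i$ are stored and active.
- If $i<J$ and $i\le k$, then $\zeta_i$ is stored and active. The progression $i,i+J,\dots$ meets $(k-J,k]$, so by (a) the first nonzero term of $h_i$ is positive. Thus $h_i>0$ for small $\varepsilon$.

The iterates are therefore those of Example 5.4. ∎

## 6. Conclusion

On manifolds, memory improves the dimension-free rate of SHQP from $\beta^2$ to $\beta^{4/3}$, and about $\beta^{2/3}$ iterations of memory give the whole improvement. Hyperplanes improve the rate further, to $\beta$, with restarts or unlimited memory. A sliding window loses this advantage.

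The lower bounds are proved for $\tau=0$, in dimensions that grow with $p$ or $N$. We do not know whether halfspaces with unlimited memory can be as slow as $\beta^{4/3}$ for only two or three manifolds.
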